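# Asymptotically Optimal Coordinated Caching for Highly Reliable Noise-Limited Networks with Caching, Computing, and Communications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless edge networks with joint caching, computing, and communication (3C) must finish tasks before a deadline with very small outage probability. For a noise-limited network with Poisson base stations (BSs), Nakagami fading, and Zipf requests, Lee and Molisch analyzed the best outage probability when the BSs fill their caches independently. This paper optimizes over all stationary caching policies, which may use the BS locations but not the fading. Let $\kappa'$ be the mean number of BSs whose links meet the deadline, and let $q$ be the fraction of the library that fits in a cache. For every fixed Zipf factor $\gamma\ge0$ and for $q$ bounded away from $0$ and $1$, we prove that the optimum is $(1+o(1))(Ae^{-\kappa'\mathcal E(q)}+e^{-\kappa'})$ as $\kappa'\to\infty$, uniformly in the library size. Both $A$ and $\mathcal E$ are explicit, and $\mathcal E(q)$ is strictly larger than the exponent $q$ of independent caching. For arbitrary $q$, with $\kappa'q$ above a constant, we determine the logarithm of the optimum up to $O((\kappa'q)^{2/3})$. Under Rayleigh fading with pathloss exponent $\alpha$ and $\gamma<1$, coordination multiplies the outage exponent by a factor tending to $\zeta(1+2/\alpha)$ when $q\to0$ and $\kappa'q\to\infty$.

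## I. Introduction

Applications such as augmented reality and edge inference need three things from a BS: a stored dataset, processing time, and a link fast enough to meet a deadline. A request fails when no BS offers all three. Such failures must be rare, so it matters how quickly their probability can fall as resources are added.

The usual analysis lets every BS draw its cache contents independently. However, BS locations are known to the operator, and neighboring BSs could store complementary datasets. This paper determines what such coordination is worth when high reliability is required.

### A. Literature Review

Independent randomized caching in Poisson networks was optimized by Błaszczyszyn and Giovanidis [2], and under Nakagami fading by Chae and Choi [3]. The work closest to ours is that of Lee and Molisch [1], who derived delay-outage laws for this class in a noise-limited 3C network. Let $M$ be the library size, $S$ the cache size, and $\gamma$ the Zipf factor. In the low-outage regime with $\gamma<1$, their optimum is
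$$(1-\gamma)e^{\gamma}e^{-\kappa'S/M}\tag{1}$$
[1, Theorem 5 and Corollary 6.1]. For $\gamma>1$, they give upper and lower bounds that differ by constant factors [1, Theorems 9 and 10]. They later studied an interference-limited downlink [4].

Location-dependent placement in a given finite network has been treated by approximation algorithms [5], Gibbs sampling [6], and best-response dynamics [7]. For Poisson networks, Malak, Al-Shalash, and Andrews [8] showed that negatively dependent placement can improve the hit probability, and proposed a hard-core policy. Malak, Médard, and Andrews [9] developed a soft-core policy, mainly for disc coverage and with an average cache constraint. It is therefore known that coordination helps. To our knowledge, the optimal outage exponent over all policies in the fading model of [1] was not known.

Our construction uses systematic sampling, due to Madow [10]. Rounding along a tree is also an established idea: see the splitting method of Deville and Tillé [11], Srinivasan's dependent rounding [12], and the structure-aware sampling of Cohen, Cormode, and Duffield [13]. We use a top-down version that rounds all datasets together.

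### B. Contributions

We keep the network model of [1], including the hard limit of $S$ datasets per BS, and remove the independence restriction.

1. We prove a nonasymptotic lower bound for every policy, even one that knows the user's location (Theorem 1).
2. For $S/M$ bounded away from $0$ and $1$, we construct a local stationary policy that meets this bound within a factor $1+o(1)$ as $\kappa'\to\infty$ (Theorems 2 and 3). This gives the exact asymptotic optimum for every fixed $\gamma\ge0$. For $\gamma<1$, it is exponentially smaller than (1).
3. For all cache sizes with $\kappa'S/M$ large, including $S=o(M)$, we determine the optimal exponent (Theorem 4).

These optimality results concern high reliability. We do not determine the exact optimum at a fixed finite $\kappa'$.

### C. Paper Organization

Sec. II describes the model. Sec. III gives the lower bound and the policies. Sec. IV treats caches of size proportional to the library, and Sec. V treats general cache sizes. Sec. VI concludes. Proofs are in the appendices, with auxiliary lemmas in Appendix F.

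## II. Edge Network Model

The BSs form a planar Poisson point process (PPP) $\Phi$ of density $\lambda$. There are $M$ tasks, task $f$ needs dataset $f$, and each BS stores at most $S$ whole datasets, where $1\le S\le M$. A typical user at the origin requests task $f$ with probability $P_r(f)>0$.

The signal-to-noise ratio (SNR) of the BS at $x$ is $\eta Y_x|x|^{-\alpha}$, where $\alpha\ge2$. The Nakagami power gains $Y_x$ are i.i.d. Gamma variables with mean $1$ and shape $m\ge1/2$. The user is served by the strongest BS that stores the required dataset.

A task transfers $F^{\rm U}+F^{\rm D}$ bits over bandwidth $B$ and needs computing time $D_{\rm c}$. In [1], $D_{\rm c}=(\nu^{\rm U}F^{\rm U}+\nu^{\rm D}F^{\rm D})/E_{\rm c}$, the number of cycles divided by the computing power. A deadline $D>D_{\rm c}$ is met exactly when the SNR is at least
$$\theta=2^{\frac{F^{\rm U}+F^{\rm D}}{B(D-D_{\rm c})}}-1 .$$

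We take the nominal link range $(\eta/\theta)^{1/\alpha}$ as the unit of length. With $\delta=2/\alpha$, the BS density becomes $\Lambda=\lambda(\eta/\theta)^\delta$. The link to $x$ meets the deadline with probability $p(x)=\mathbb P[Y\ge|x|^\alpha]$, where $Y$ is a generic gain. The mean number of such links is the parameter $\kappa'$ of [1]:
$$\kappa'=\Lambda\int_{\mathbb R^2}p(x)\,dx=\kappa\Big(\frac{\eta}{\theta}\Big)^{\delta},\qquad \kappa=\pi\lambda\frac{\Gamma(m+\delta)}{m^\delta\Gamma(m)}.\tag{2}$$
The ratio $\kappa'/\Lambda$ depends only on $\alpha$ and $m$.

A *policy* is a random family $\xi_{x,f}\in\{0,1\}$ with $\sum_f\xi_{x,f}\le S$ for every $x\in\Phi$, where $\xi_{x,f}=1$ means that BS $x$ stores dataset $f$. The fading and the request are independent of each other and of $(\Phi,\xi)$. A policy is *stationary* if the law of $(\Phi,\xi)$ is translation invariant, so that it cannot favor the user at the origin.

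Define $g(x)=-\log(1-p(x))$, and write $g(r)$ for its value at $|x|=r$. Averaging over the fading gives the outage probability of task $f$ and the overall outage probability:
$$P_o(f)=\mathbb E\,e^{-X_f},\qquad X_f=\sum_{x\in\Phi}\xi_{x,f}\,g(x),\qquad P_o=\sum_{f=1}^MP_r(f)P_o(f).\tag{3}$$

Let $P_o^*$ be the infimum of $P_o$ over stationary policies. Independent caching with probabilities $t_f\in[0,1]$, $\sum_ft_f\le S$, gives $P_o(f)=e^{-\kappa't_f}$. We denote its optimum, the quantity studied in [1], by $P_o^{\rm ind}$.

In Secs. IV and V we assume that, for a fixed $\gamma\ge0$,
$$1\le P_r(f)/P_r(M)\le(M/f)^\gamma,\qquad f=1,\dots,M.\tag{4}$$
This includes the Zipf law $P_r(f)\propto f^{-\gamma}$.

Our results are expressed through
$$\mathcal E(t)=\frac{\int\big(1-(1-p(x))^t\big)\,dx}{\int p(x)\,dx},\qquad A=M\Big(\prod_{f=1}^MP_r(f)\Big)^{1/M}.\tag{5}$$
By Lemma 1, $g$ and $g^2$ are integrable. Hence $\mathcal E'(t)=\int ge^{-tg}/\int p$ is positive and bounded, and $\mathcal E''$ is negative and bounded, on $t\ge0$. Since $\mathcal E(0)=0$ and $\mathcal E(1)=1$, we have
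$$\mathcal E(t)>t\qquad(0<t<1).$$

We will repeatedly use Campbell's formula [14, Sec. 3.2]. For a PPP with locally bounded intensity $\iota(x)$, and for $\varphi$ either nonnegative or bounded with compact support,
$$\mathbb E\,e^{-\sum_x\varphi(x)}=\exp\Big(-\int(1-e^{-\varphi(x)})\,\iota(x)\,dx\Big).\tag{6}$$

Throughout, $q=S/M$, $\mathbb B(x,r)$ is the closed disc with center $x$ and radius $r$, and $\zeta$ is the Riemann zeta function. The positive constants $c,C$ and those in $O(\cdot)$ may change between occurrences. They depend only on $\alpha$, $m$, and the fixed parameters $\gamma,q_0,t_0$ where these appear. They never depend on $M$, $S$, $f$, or $\kappa'$.

## III. Coordinated Caching Policies

We begin with a limit on all policies. For $0\le L<M$, define
$$\pi_L=\sum_{f\le L}P_r(f),\qquad A_L=(M-L)\Big(\prod_{f>L}P_r(f)\Big)^{1/(M-L)}.$$

**Theorem 1.** For every request distribution, every policy (stationary or not), and every integer $0\le L<M$,
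$$P_o\ge\pi_Le^{-\kappa'}+A_L\exp\Big(-\kappa'\mathcal E\Big(\frac S{M-L}\Big)\Big).$$
Moreover, $P_o\ge\max\{Ae^{-\kappa'\mathcal E(q)},e^{-\kappa'}\}$.

*Proof.* See Appendix A. ∎

To approach this bound, dataset $f$ should receive a prescribed share $t_f$ of the total weight $\sum_xg(x)$, although the policy does not know where the user is. We use three operations.

**Rounding.** Let $y\in\mathbb R^M$ have an integer sum. To *round* $y$ is to draw, with fresh randomness, integers $k_f\in\{\lfloor y_f\rfloor,\lceil y_f\rceil\}$ with $\mathbb Ek_f=y_f$ and $\sum_fk_f=\sum_fy_f$. Lemma 2 gives such a rule.

**Block placement.** Consider $n$ BSs and $y\in[0,n]^M$ with sum $nS$. Round $y$ to $k$, and store dataset $f$ at exactly $k_f$ of these BSs, with $S$ datasets at each. This is possible by Lemma 2.

**Tree placement.** Let $t\in[0,1]^M$ have sum $S$, and take a grid of unit squares.

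- A unit square containing $n$ BSs receives a count vector $k$ by rounding $nt$.
- Every dyadic square with at least two BSs is cut into two halves, and each half into two squares.
- When a cut divides $n$ BSs with count vector $k$ into groups of sizes $n_1$ and $n_2$, the first group receives a rounding of $kn_1/n$. The second receives the remainder.
- A BS that is alone in its square uses its count vector as its cache contents.

Lemma 3 shows that every BS then stores exactly $S$ distinct datasets.

Block placement on a fine grid already gives the following bound.

**Proposition 1.** There is a constant $C_1$ with the following property. For every $h>0$ and every $t\in[0,1]^M$ with $\sum_ft_f\le S$, some stationary policy satisfies
$$P_o(f)\le\exp\big(-\kappa'\mathcal E(t_f)+C_1(h^{-2}+\kappa'ht_f)\big)\quad\text{for all }f,$$
and $P_o(f)=e^{-\kappa'}$ whenever $t_f=1$.

*Proof.* See Appendix B. ∎

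Removing the loss in Proposition 1 requires a further idea. Informally, when outage is rare, it occurs mostly at places surrounded by unusually few BSs. The center of such a depleted region can be estimated very accurately from the BS locations. The policy can therefore measure its own rounding error at that center and cancel it with a few BSs kept in reserve.

Fix $t_0\in(0,1/2]$, and let $t\in[t_0,1-t_0]^M$ have sum $S$. For large $\Lambda$, put $\beta=\alpha mt_0$ and
$$\varepsilon=\min\Big\{\frac1{20},\frac{\beta}{18+8\beta}\Big\},\quad R=\log\Lambda,\quad\rho=\Lambda^{-\frac12+4\varepsilon},$$
$$w=\Lambda^{-\varepsilon},\quad T=\Lambda^{2\varepsilon},\quad n_0=\lceil2\Lambda^{3\varepsilon}/t_0\rceil.$$

Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. We truncate $g$ as follows:
$$\psi(x)=\chi(|x|-R)\,g(\tau(x)),\qquad\tau(x)=\begin{cases}(\rho^2+|x|^2)/(2\rho),&|x|<\rho,\\ |x|,&|x|\ge\rho.\end{cases}$$
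The function $\psi$ is radial and nonincreasing in $|x|$, and $0\le\psi\le g$. It equals $g$ for $\rho\le|x|\le R-1$ and vanishes for $|x|\ge R$.

Let $r_w$ solve $g(r_w)=w$, and put $x_w=(r_w,0)$. By Lemma 1, $1\le r_w\le R-2$ for large $\Lambda$.

The **anchored policy** uses a unit grid and a lattice $\Lambda^{-1}\mathbb Z^2$ of *candidate points*, each with an independent uniform shift. It has four steps.

1. *Anchors.* Let $\omega(x)=\max(1-|x|,0)$ and $W(v)=\sum_{x\in\Phi}\omega(x-v)$. Order the candidates by increasing $W$, breaking ties lexicographically. A candidate is an *anchor* if it precedes every other candidate within distance $4R$.

2. *Reserves.* The reserve $\mathcal R_a$ of an anchor $a$ consists of the $n_0$ lexicographically first BSs in $\mathbb B(a+x_w,\Lambda^{-1/4})$. If there are fewer than $n_0$, the reserve is empty. Anchors are more than $4R$ apart and $\mathcal R_a\subset\mathbb B(a,R)$, so the reserves are disjoint.

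3. *Ordinary BSs.* Apply tree placement with shares $t$ to the set $\Phi_0$ of BSs that lie in no reserve. For a compactly supported function $\varphi$, write
$$Z_f(\varphi)=\sum_{x\in\Phi_0}(\xi_{x,f}-t_f)\varphi(x).$$

4. *Correction.* For each anchor $a$ with a nonempty reserve, compute
$$z_f=Z_f(\psi(\cdot-a)),\qquad\tilde z_f=z_f\mathbf 1\{|z_f|\le T\},\qquad\bar z=\frac1M\sum_f\tilde z_f.$$
Apply block placement to $\mathcal R_a$ with
$$y_f=n_0t_f-(\tilde z_f-\bar z)/w.\tag{7}$$

Step 4 is always feasible, because $\sum_fy_f=n_0S$ and $|y_f-n_0t_f|\le2T/w\le n_0t_0$. The rules commute with translations, so the policy is stationary. Apart from the two grid shifts, each cache depends only on locations and random choices within distance $8R=O(\log\kappa')$.

**Theorem 2.** Fix $t_0\in(0,1/2]$. There is a constant $C$ such that, for all $\kappa'\ge C$, all $M,S$, and all $t\in[t_0,1-t_0]^M$ with sum $S$, the anchored policy satisfies
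$$P_o(f)\le(1+C\kappa'^{-\varepsilon})\,e^{-\kappa'\mathcal E(t_f)},\qquad f=1,\dots,M.$$

*Proof.* See Appendix C. ∎

## IV. Delay-Outage Analysis for $S=\Theta(M)$ Scenarios

### A. Main Results

Optimizing the shares in Theorem 2 and comparing with Theorem 1 gives our main result.

**Theorem 3.** Fix $\gamma\ge0$ and $q_0\in(0,1/2)$. There is $\varepsilon>0$ such that, as $\kappa'\to\infty$,
$$\boxed{P_o^*=\big(1+O(\kappa'^{-\varepsilon})\big)\Big(Ae^{-\kappa'\mathcal E(S/M)}+e^{-\kappa'}\Big)}\tag{8}$$
uniformly over all $M,S$ with $q_0\le S/M\le1-q_0$ and all request distributions satisfying (4). Under the same conditions, $P_o^{\rm ind}$ satisfies (8) with $\mathcal E(S/M)$ replaced by $S/M$.

*Proof.* See Appendix D. ∎

**Corollary 3.1.** Let the requests be Zipf with fixed factor $\gamma$, and let $q_0\le q\le1-q_0$. If $\kappa'\to\infty$ and $M\to\infty$, at any relative rate, then
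$$P_o^*\sim\begin{cases}(1-\gamma)e^\gamma\,e^{-\kappa'\mathcal E(q)},&0\le\gamma<1,\\[1mm] \dfrac{e}{\log M}\,e^{-\kappa'\mathcal E(q)}+e^{-\kappa'},&\gamma=1,\\[3mm] \dfrac{e^\gamma M^{1-\gamma}}{\zeta(\gamma)}\,e^{-\kappa'\mathcal E(q)}+e^{-\kappa'},&\gamma>1.\end{cases}$$

*Proof.* Since $(M!)^{1/M}\sim M/e$, we have $A\sim e^\gamma M^{1-\gamma}/\sum_{f\le M}f^{-\gamma}$. In the three cases, the sum is asymptotic to $M^{1-\gamma}/(1-\gamma)$, $\log M$, and $\zeta(\gamma)$. In the first case, $e^{-\kappa'}$ is negligible because $\mathcal E(q)\le\mathcal E(1-q_0)<1$. ∎

For Zipf requests with $\gamma<1$ and any $M$, we also have
$$1-\gamma\le MP_r(M)\le A\le1.\tag{9}$$
The first inequality follows from $\sum_{f\le M}f^{-\gamma}\le M^{1-\gamma}/(1-\gamma)$, and the last from the arithmetic-geometric mean (AM-GM) inequality.

**Corollary 3.2.** Let the requests be Zipf with fixed $\gamma<1$, and let $q_0\le q\le1-q_0$. Let $D^*$ be the infimum of the deadlines for which $P_o^*\le P_{\rm tar}$. As $P_{\rm tar}\to0$,
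$$D^*=\frac{F^{\rm U}+F^{\rm D}}{B\log_2(1+\eta_{\rm eff})}+D_{\rm c},\qquad\eta_{\rm eff}=\eta\left(\frac{\kappa\,\mathcal E(q)}{\log(A/P_{\rm tar})+o(1)}\right)^{\alpha/2}.$$

*Proof.* By Theorem 1, meeting the target requires $\kappa'\mathcal E(q)\ge\log(A/P_{\rm tar})$. By (8) and (9), exceeding this value by any fixed positive amount suffices once $P_{\rm tar}$ is small. Since $\kappa'$ increases continuously from $0$ to $\infty$ with $D$, solving (2) for $D$ gives the formula. ∎

### B. Interpretations and Insights

For Zipf requests with $\gamma<1$, Theorem 3 gives
$$P_o^*/P_o^{\rm ind}\sim e^{-\kappa'(\mathcal E(q)-q)}.$$
Thus coordination keeps the prefactor in (1) and strictly increases the exponent. The request distribution enters only through $A$, while $\mathcal E$ depends only on the propagation model. For $\gamma>1$, the constant $1/\zeta(\gamma)$ also applies to independent caching, for which [1] gives the range $[(\gamma-1)/\gamma,\gamma-1]$.

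The latency formula of [1] has $q$ where Corollary 3.2 has $\mathcal E(q)$. Optimal coordination is therefore asymptotically equivalent to multiplying the transmit power by $(\mathcal E(q)/q)^{\alpha/2}$.

Under Rayleigh fading, $p(x)=e^{-|x|^\alpha}$ and $\int p^j=j^{-\delta}\int p$. For $0\le t\le1$, the power series of $1-(1-p)^t$ and $-\log(1-p)$ have nonnegative terms. Integrating them gives
$$\mathcal E(t)=\sum_{j\ge1}(-1)^{j-1}\binom tj j^{-\delta},\qquad\mathcal E'(0)=\zeta(1+\delta).\tag{10}$$
For example, $\alpha=4$ and $q=0.1$ give $\mathcal E(q)\approx0.222$, an asymptotic power gain of about $6.9$ dB.

*Remark 1.* Theorem 1 allows the placement to be designed for the user at the origin. Under the conditions of Theorem 3, knowing the user's location before filling the caches therefore improves the outage probability by only a factor $1+o(1)$.

*Remark 2.* We have not optimized $\varepsilon$ or the constants. The anchored policy establishes the limit, and we make no claim about its performance at moderate $\kappa'$.

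## V. Delay-Outage Analysis for General Cache Sizes

### A. Main Results

Without any restriction on $q$ itself, we can still identify the exponent.

**Theorem 4.** Fix $\gamma\ge0$ and assume (4). There are constants $C_0,C$ such that, for all $1\le S\le M$ and all $\kappa'$ with $\kappa'q\ge C_0$,
$$\max\big\{Ae^{-\kappa'\mathcal E(q)},e^{-\kappa'}\big\}\le P_o^*\le Ae^{-\kappa'\mathcal E(q)+C(\kappa'q)^{2/3}}+e^{-\kappa'}.$$

*Proof.* See Appendix E. ∎

**Corollary 4.1.** For Zipf requests with fixed $\gamma<1$, as $\kappa'q\to\infty$,
$$\frac{\log P_o^*}{\log P_o^{\rm ind}}=\big(1+O((\kappa'q)^{-1/3})\big)\frac{\mathcal E(q)}q.$$
If also $q\to0$, this ratio tends to $\int g/\int p$. Under Rayleigh fading, the limit is $\zeta(1+2/\alpha)$.

*Proof.* AM-GM and uniform independent caching give $Ae^{-\kappa'q}\le P_o^{\rm ind}\le e^{-\kappa'q}$. Combine this with Theorem 4, (9), and $q\le\mathcal E(q)\le1$. The limit is $\mathcal E'(0)$, evaluated for Rayleigh fading in (10). ∎

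### B. Interpretations and Insights

Under Rayleigh fading with $\alpha=4$, the limiting gain in the exponent is $\zeta(3/2)\approx2.61$. Block placement suffices to attain it.

Lee and Molisch observed that (1) depends on the BS density and the cache size only through $\lambda S$. Under independent caching, many small caches and a few large ones thus perform equally well in that regime. Coordination breaks this tie. In the setting of Corollary 4.1, the optimal exponent is asymptotic to $\kappa'q\cdot\mathcal E(q)/q$. The first factor is fixed when $\lambda S$ is fixed, and the second strictly decreases in $q$. Spreading the same storage over more BSs therefore gives a larger leading exponent.

## VI. Conclusions

We studied the noise-limited 3C network of [1] over all stationary caching policies. For Zipf requests and $S/M$ bounded away from $0$ and $1$, we found the optimal outage probability within a factor $1+o(1)$ as $\kappa'\to\infty$. A local policy attains it. For general cache sizes with $\kappa'S/M$ large, we found the optimal exponent. In both cases, coordination replaces the cache fraction $q$ by $\mathcal E(q)$, which is larger for $0<q<1$. The exact optimum at finite $\kappa'$ and the exact prefactor when $q\to0$ are not determined here.

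## Appendix A: Proof of Theorem 1

Let $G=\sum_{x\in\Phi}g(x)$. By (2), (5), and (6), $\mathbb Ee^{-tG}=e^{-\kappa'\mathcal E(t)}$ for $t\ge0$.

Every realization of every policy satisfies $X_f\le G$ and $\sum_fX_f\le SG$. The first inequality gives $P_o(f)\ge e^{-\kappa'}$ for all $f$. The second, with AM-GM, gives
$$\sum_{f>L}P_r(f)e^{-X_f}\ge A_L\exp\Big(-\frac1{M-L}\sum_{f>L}X_f\Big)\ge A_L\exp\Big(-\frac{SG}{M-L}\Big).$$
Taking expectations and adding the terms $f\le L$ proves the first claim. The second follows from the case $L=0$ and from $P_o(f)\ge e^{-\kappa'}$. ∎

## Appendix B: Proof of Proposition 1

Choose $\hat t_f\in[t_f,1]$ with sum $S$. Take a uniformly shifted grid of squares of side $h$. In each square $Q$, containing $n_Q$ BSs, apply block placement with $y=n_Q\hat t$. This policy is stationary. If $t_f=1$, every BS stores $f$, so $P_o(f)=e^{-\kappa'}$.

Condition on the grid. Let $g_Q=\inf_Qg$, and let $\underline g(x)=g_Q$ for $x\in Q$. Square $Q$ holds at least $n_Qt_f-1$ copies of $f$. Therefore
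$$X_f\ge t_f\sum_{x\in\Phi}\underline g(x)-\sum_Qg_Q,\qquad\sum_Qg_Q\le h^{-2}\int g.$$
Since $1-e^{-t_f\underline g}\ge1-e^{-t_fg}-t_f(g-\underline g)$, formula (6) gives
$$\mathbb Ee^{-X_f}\le\exp\Big(-\kappa'\mathcal E(t_f)+\Lambda t_f\int(g-\underline g)+h^{-2}\int g\Big).$$
Finally, $\underline g(x)\ge g(|x|+\sqrt2h)$, so Lemma 1 yields
$$\int(g-\underline g)\le2\pi\int_0^{\sqrt2h}\!\!\int_0^\infty r|g'(r+s)|\,dr\,ds\le2\sqrt2\pi h\int_0^\infty r|g'(r)|\,dr\le Ch.$$
As $\Lambda\le C\kappa'$, the proposition follows. ∎

## Appendix C: Proof of Theorem 2

Fix $f$ and abbreviate $t=t_f$. Condition on both grid shifts; all estimates are uniform in them. Throughout, $\Lambda$ exceeds a sufficiently large constant.

### 1) Change of measure

Let
$$\Delta=\sum_{x\in\Phi}(\xi_{x,f}-t)\psi(x).$$
Since $\psi\le g$, we have $X_f\ge t\sum_x\psi(x)+\Delta$.

Let $\mathbb P_t$ be the probability measure whose density is proportional to $\exp(-t\sum_x\psi(x))$. Computing its Laplace functional with (6) shows that $\Phi$ is a PPP of intensity $\Lambda e^{-t\psi}$ under $\mathbb P_t$. The density depends only on $\Phi$, so the conditional law of the caches given $\Phi$ is unchanged. Hence
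$$\mathbb Ee^{-X_f}\le\exp\Big(-\Lambda\int(1-e^{-t\psi})\Big)\,\mathbb E_te^{-\Delta}.$$

For $|x|\le\rho$, we have $\psi(x)\ge g(\rho)$, so $e^{-t\psi(x)}\le C\rho^\beta$ by Lemma 1. For $|x|\ge R-1$, we use $e^{-t\psi}-e^{-tg}\le g$. Elsewhere $\psi=g$. Therefore
$$\Lambda\int(e^{-t\psi}-e^{-tg})\le C\Lambda\rho^{2+\beta}+C\Lambda Re^{-2R}\le C\Lambda^{-\varepsilon}.$$
The last step uses $\Lambda\rho^{2+\beta}=\Lambda^{-\beta/2+(8+4\beta)\varepsilon}$ and the choice of $\varepsilon$. Since $\Lambda\int(1-e^{-tg})=\kappa'\mathcal E(t)$, it remains to prove
$$\mathbb E_te^{-\Delta}\le1+C\Lambda^{-\varepsilon}.\tag{11}$$

### 2) An anchor lies close to the user

Put $J=1-e^{-t\psi}$ and $\mu(v)=\int\omega(x-v)e^{-t\psi(x)}dx$. Both $\omega$ and $J$ are even. Using the substitution $x\mapsto v-x$ for the second equality, we get
$$\begin{aligned}\mu(v)-\mu(0)&=\int\big(\omega(x)-\omega(x-v)\big)J(x)\,dx\\&=\frac12\int\big(\omega(x)-\omega(x-v)\big)\big(J(x)-J(x-v)\big)\,dx.\end{aligned}$$
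The last integrand is nonnegative, because both functions are radial and nonincreasing.

Let $v\ne0$ and $d=\min(|v|,1)$. On the disc $\mathbb B(-v/(2|v|),1/8)$, we have $3/8\le|x|\le5/8$ and $-x\cdot v\ge\frac35|x||v|$. Thus, on this disc,
$$|x-v|\ge\frac{(x-v)\cdot x}{|x|}\ge|x|+\frac d4.$$
For radii in $[3/8,7/8]$, the radial derivative of $\omega$ is $-1$, and that of $J$ is $tg'e^{-tg}\le-c$. Both factors in the integrand are therefore at least $cd$ on the disc. For some constant $c_1>0$, this gives
$$\mu(v)-\mu(0)\ge c_1d^2.\tag{12}$$

Let $v_0$ be a candidate nearest to the origin. Then $|v_0|\le1/\Lambda$ and $|\mu(v_0)-\mu(0)|\le2\pi/\Lambda$. Put $d_0=\Lambda^{-1/2+3\varepsilon}$.

For a candidate $v$ with $|v|>d_0$, let $\sigma_v(x)=\omega(x-v)-\omega(x-v_0)$. This function satisfies $|\sigma_v|\le\min(1,2d)$, and its support has area at most $2\pi$. Since $\Lambda d^2\ge\Lambda^{6\varepsilon}$, (12) gives
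$$\int\sigma_ve^{-t\psi}\ge c_1d^2/2,\qquad\int\sigma_v^2\le8\pi d^2.$$
Take $s=\min\{1,c_1/(32\pi)\}$. By Markov's inequality, (6), and the bound $e^{-y}-1\le-y+y^2$ for $|y|\le1$,
$$\mathbb P_t[W(v)\le W(v_0)]\le\exp\big(\Lambda d^2(-sc_1/2+8\pi s^2)\big)\le e^{-c\Lambda^{6\varepsilon}}.\tag{13}$$

Let $N$ be the number of BSs in $\mathbb B(0,4R)$. Let $\mathcal G_1$ be the event, determined by $\Phi$, that:

- (i) $W(v)>W(v_0)$ for every candidate with $d_0<|v|\le5R$;
- (ii) $\mathbb B(x_w,\Lambda^{-1/4}/2)$ contains at least $n_0$ BSs;
- (iii) $N\le\Lambda^2$.

Condition (i) involves $O(\Lambda^2R^2)$ candidates, each covered by (13). The count in (ii) is Poisson with mean at least $c\Lambda^{1/2}$, while $n_0\le C\Lambda^{3/20}$. By the Chernoff bound, (ii) fails with probability at most $e^{-c\sqrt\Lambda}$. The variable $N$ is Poisson with mean at most $16\pi\Lambda R^2$, so (iii) fails with probability at most $e^{-\Lambda}$. Altogether,
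$$\mathbb P_t[\mathcal G_1^c]\le e^{-c\Lambda^{6\varepsilon}}.\tag{14}$$

On $\mathcal G_1$, let $a$ be the first candidate of $\mathbb B(0,5R)$ in the order used by the policy. By (i), $|a|\le d_0$. It is an anchor, because $\mathbb B(a,4R)\subset\mathbb B(0,5R)$. Since $d_0\le\Lambda^{-1/4}/2$, condition (ii) shows that its reserve is nonempty. Below, $z_j$ and $\bar z$ refer to this anchor.

### 3) The correction is rarely truncated

Condition on a realization of $\Phi$ in $\mathcal G_1$. This fixes $a$ and $\Phi_0$. By (19), Lemma 4 applies to $s\psi(\cdot-a)$ with center $a$ and $b=C|s|R$. Thus, for every dataset $j$ and every real $s$,
$$\mathbb E_t[e^{sz_j}\mid\Phi]\le e^{Cs^2R^4}.$$
The Chernoff bound gives $\mathbb P_t[|z_j|>u\mid\Phi]\le2e^{-cu^2/R^4}$ for $u>0$. Integrating this tail gives $\mathbb E_t[z_j^2\mid\Phi]\le CR^4$. By Cauchy-Schwarz,
$$\mathbb E_t\big[|z_j|\mathbf 1\{|z_j|>T\}\mid\Phi\big]\le CR^2e^{-cT^2/R^4}.$$

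Every ordinary BS stores exactly $S$ datasets, so $\sum_jz_j=0$. Hence
$$|\bar z|\le\frac1M\sum_j|z_j|\mathbf 1\{|z_j|>T\}.$$
Markov's inequality now gives $\mathbb P_t[|\bar z|>w\mid\Phi]\le Cw^{-1}R^2e^{-cT^2/R^4}$. There is no union bound over datasets, so this estimate is uniform in $M$.

Let $\mathcal G=\mathcal G_1\cap\{|z_f|\le T,\ |\bar z|\le w\}$. With (14), we obtain
$$\mathbb P_t[\mathcal G^c]\le\exp(-c\Lambda^{4\varepsilon}/R^4).\tag{15}$$

### 4) Contribution of $\mathcal G$

A reserve can meet the support of $\psi$ only if its anchor lies in $\mathbb B(0,2R)$. In every realization, there is at most one such anchor. On $\mathcal G$, it is $a$.

Each $x\in\mathcal R_a$ lies within $2\Lambda^{-1/4}$ of $x_w$, and $\psi(x_w)=w$. By (19), $|\psi(x)-w|\le C\Lambda^{-1/4}$. The number $k_f$ of copies of $f$ in $\mathcal R_a$ is within $1$ of the value $y_f$ in (7). Therefore, on $\mathcal G$,
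$$\sum_{x\in\mathcal R_a}(\xi_{x,f}-t)\psi(x)=w(k_f-n_0t)+O(n_0\Lambda^{-1/4})=-z_f+O(\Lambda^{-\varepsilon}).$$
Adding the ordinary BSs gives
$$\Delta=Z_f(\varphi)+O(\Lambda^{-\varepsilon}),\qquad\varphi=\psi-\psi(\cdot-a).$$

We have $|a|/\rho\le\Lambda^{-\varepsilon}\le1/2$. Applying (19) on the disc of radius $|a|$ about $x$ gives
$$|\varphi(x)|\le C\Lambda^{-\varepsilon}e^{-|x|},\qquad|\nabla\varphi(x)|\le C\Lambda^{-\varepsilon}\frac{e^{-|x|}}{|x|+\rho}.$$
Thus, given $\Phi\in\mathcal G_1$, Lemma 4 applies to $-\varphi$ with center $0$ and $b=C\Lambda^{-\varepsilon}$. Consequently,
$$\begin{aligned}\mathbb E_t[e^{-\Delta}\mathbf 1_{\mathcal G}]&\le e^{C\Lambda^{-\varepsilon}}\,\mathbb E_t\Big[\mathbf 1_{\mathcal G_1}\mathbb E_t\big[e^{-Z_f(\varphi)}\mid\Phi\big]\Big]\\&\le\exp\big(C\Lambda^{-\varepsilon}+C\Lambda^{-2\varepsilon}R^2\big)\le1+C\Lambda^{-\varepsilon}.\end{aligned}\tag{16}$$

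### 5) Contribution of $\mathcal G^c$

At most $n_0$ reserve BSs lie in the support of $\psi$, and $\psi\le CR$. Hence every realization satisfies
$$-\Delta\le-Z_f(\psi)+Cn_0R.$$
Lemma 4 applied to $-2\psi$ gives
$$\mathbb E_te^{-2Z_f(\psi)}\le e^{CR^4}\,\mathbb E_te^{CR^2N\Lambda^{-3}}\le e^{CR^4},$$
since $N$ is Poisson with mean at most $16\pi\Lambda R^2$. By Cauchy-Schwarz and (15),
$$\mathbb E_t[e^{-\Delta}\mathbf 1_{\mathcal G^c}]\le\exp\big(C\Lambda^{3\varepsilon}R+CR^4-c\Lambda^{4\varepsilon}/R^4\big)\le\Lambda^{-1}$$
for large $\Lambda$, because $R=\log\Lambda$. Together with (16), this proves (11). ∎

## Appendix D: Proof of Theorem 3

Let $\kappa'$ be large, and put
$$L=\lfloor M/\kappa'^2\rfloor,\qquad M'=M-L,\qquad u_f=\log\frac{P_r(f)}{P_r(M)},\qquad\bar u=\frac1{M'}\sum_{f>L}u_f.$$
By (4), $0\le u_f\le\gamma\log(M/f)$. In particular, $u_f\le2\gamma\log\kappa'$ for $f>L$. Using $j!\ge(j/e)^j$, we also have
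$$\sum_{f\le M}u_f\le\gamma M,\qquad\sum_{f\le L}u_f\le\gamma L\log\frac{eM}L=O(M/\kappa'),$$
where the second sum is zero if $L=0$. Thus $\bar u=M^{-1}\sum_fu_f+O(1/\kappa')$, and
$$A_L=M'P_r(M)e^{\bar u}=A\,(1+O(1/\kappa')).\tag{17}$$

*Lower bound.* We have $S/M'=q+O(\kappa'^{-2})$ and
$$1-\pi_L\le MP_r(M)\kappa'^{2\gamma}\le A\kappa'^{2\gamma}.$$
Theorem 1, (17), and the boundedness of $\mathcal E'$ give
$$P_o^*\ge e^{-\kappa'}-A\kappa'^{2\gamma}e^{-\kappa'}+(1-C/\kappa')Ae^{-\kappa'\mathcal E(q)}.$$
Since $\mathcal E(q)\le\mathcal E(1-q_0)<1$, the middle term is exponentially smaller than the last. This proves the lower bound in (8).

*Upper bound.* Store datasets $1,\dots,L$ at every BS. They contribute at most $e^{-\kappa'}$ to $P_o$. Let $q'=(S-L)/M'=q+O(\kappa'^{-2})$, and assign the other datasets the shares
$$t_f=q'+\frac{u_f-\bar u}{\kappa'\mathcal E'(q')},\qquad f>L.$$
These shares sum to $S-L$ and equal $q+O(\log\kappa'/\kappa')$. Theorem 2 therefore applies to these $M'$ datasets, with cache size $S-L$ and $t_0=q_0/2$.

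By Taylor's theorem,
$$\kappa'\mathcal E(t_f)=\kappa'\mathcal E(q)+u_f-\bar u+O\big((\log\kappa')^2/\kappa'\big).$$
Also, $P_r(f)e^{-(u_f-\bar u)}=A_L/M'$. Hence
$$\sum_{f>L}P_r(f)P_o(f)\le(1+C\kappa'^{-\varepsilon})A_Le^{-\kappa'\mathcal E(q)}.$$
With (17), this proves (8).

*Independent caching.* Here $P_o(f)=e^{-\kappa't_f}$ exactly. So the bound of Theorem 2 holds with $\mathcal E(t)$ replaced by $t$, and by AM-GM so does that of Theorem 1. The argument above used only that $\mathcal E'$ is bounded above and away from zero on $[0,1]$, that $\mathcal E''$ is bounded, and that $\mathcal E(1-q_0)<1$. The identity function has all three properties. ∎

## Appendix E: Proof of Theorem 4

The lower bound is in Theorem 1. For the upper bound, put
$$\sigma=\mathcal E'(1)>0,\qquad h=(\kappa'q)^{-1/3},\qquad q'=q-\frac{2\gamma}{\sigma\kappa'}.$$
Choose $C_0\ge1$ so that $\kappa'q\ge C_0$ implies $q'\ge0$ and $C_1h\le\sigma/2$. Define
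$$t_f=\min\Big\{1,\ q'+\frac{2\gamma}{\sigma\kappa'}\log\frac Mf\Big\}.$$
Since $\sum_f\log(M/f)\le M$, these shares sum to at most $S$. Apply Proposition 1.

The datasets with $t_f=1$ contribute at most $e^{-\kappa'}$. For the others, note that $t\mapsto\mathcal E(t)-C_1ht$ has derivative at least $\sigma/2$ on $[0,1]$. Thus
$$\kappa'\mathcal E(t_f)-C_1\kappa'ht_f\ge\kappa'\mathcal E(q')-C_1\kappa'hq'+\gamma\log\frac Mf.$$
We have $\kappa'\mathcal E(q')\ge\kappa'\mathcal E(q)-C$ and $h^{-2}=\kappa'hq=(\kappa'q)^{2/3}\ge1$. By (4), it follows that
$$P_r(f)P_o(f)\le P_r(M)\exp\big(-\kappa'\mathcal E(q)+C(\kappa'q)^{2/3}\big).$$
Summing over $f$ and using $MP_r(M)\le A$ completes the proof. ∎

## Appendix F: Useful Lemmas

**Lemma 1.** The function $r\mapsto g(r)$ is a smooth bijection of $(0,\infty)$ onto itself, with $g'<0$. For $r>0$ and $k=1,2$,
$$e^{-g(r)}\le Cr^{\alpha m},\qquad|g^{(k)}(r)|\le Cr^{-k}e^{-2r},\qquad g(r)\le C\big(1+\log^+\tfrac1r\big)e^{-2r},\tag{18}$$
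where $\log^+=\max(\log,0)$. For large $\Lambda$, the function $\psi$ has a Lipschitz gradient, and almost everywhere
$$\psi(x)\le CRe^{-|x|},\qquad|\nabla^k\psi(x)|\le\frac{Ce^{-|x|}}{(|x|+\rho)^k}\quad(k=1,2).\tag{19}$$

*Proof.* We have
$$e^{-g(r)}=\frac{m^m}{\Gamma(m)}\int_0^{r^\alpha}s^{m-1}e^{-ms}\,ds.$$
This gives the qualitative claims and the first bound. Differentiating,
$$-g'(r)=\frac{\alpha}{r\,I(r^\alpha)},\qquad I(y)=\int_0^1s^{m-1}e^{my(1-s)}\,ds.$$
Restricting the integral to $s\le1/2$ gives $I(y)\ge ce^{my/2}$. Also $0\le I'\le mI$. Hence
$$|g^{(k)}(r)|\le Cr^{-k}(1+r^\alpha)e^{-mr^\alpha/2}\le Cr^{-k}e^{-2r},$$
because $\alpha\ge2$. Integrating $|g'|$ from $r$ to $\infty$ gives the last bound in (18).

The function $\tau$ has a Lipschitz gradient. It satisfies $\tau\ge\max(|x|,\rho/2)$, $|\nabla\tau|\le1$, and $|\nabla^2\tau|\le C/(|x|+\rho)$ almost everywhere. The derivatives of $\chi(|x|-R)$ are bounded and supported in $R-1\le|x|\le R$. The chain and product rules, with (18), now give (19). ∎

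**Lemma 2** (systematic sampling [10])**.** The rounding and block placement operations of Sec. III exist.

*Proof.* Let $s_f=y_1+\dots+y_f$, with $s_0=0$, and let $U$ be uniform on $[0,1)$. Set $k_f=\lfloor s_f+U\rfloor-\lfloor s_{f-1}+U\rfloor$. Then $k_f\in\{\lfloor y_f\rfloor,\lceil y_f\rceil\}$. Its mean is $y_f$, because $\mathbb E\lfloor s+U\rfloor=s$. The sum telescopes to the integer $s_M$.

For block placement, list $k_1$ copies of dataset $1$, then $k_2$ copies of dataset $2$, and so on. Deal these $nS$ copies cyclically to the $n$ BSs. Each BS receives $S$ copies, and they are distinct because $k_f\le n$. ∎

**Lemma 3.** Tree placement on a fixed locally finite set $\Phi_0$ stores exactly $S$ distinct datasets at every BS. For every bounded, compactly supported $\varphi$ and every $f$, we have $\mathbb Ee^{Z_f(\varphi)}\le e^{V(\varphi)/8}$, where
$$V(\varphi)=\sum_{Q\text{ unit}}\sup_Q\varphi^2+3\sum_{Q:\,|Q\cap\Phi_0|\ge2}(\operatorname{osc}_Q\varphi)^2.$$
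The second sum runs over the half-open dyadic squares of side at most $1$, and $\operatorname{osc}_Q\varphi=\sup_Q\varphi-\inf_Q\varphi$.

*Proof.* Every group of $n$ BSs has a count vector $k\in\{0,\dots,n\}^M$ with sum $nS$. This holds for the unit squares. It is preserved by a cut, since the new counts $k^{(i)}_f$, $i=1,2$, are floors or ceilings of $k_fn_i/n\in[0,n_i]$ and sum to $n_iS$. The case $n=1$ proves the first claim.

Only finitely many unit squares meet the support of $\varphi$, and each undergoes finitely many cuts. Perform their roundings one at a time. For a nonempty group, let $\bar\varphi$ be the average of $\varphi$ over its BSs.

We track the sum of $k_f\bar\varphi$ over the current groups, using $k_f=nt_f$ for a unit square not yet rounded. This sum starts at $t_f\sum_x\varphi(x)$ and ends at $\sum_x\xi_{x,f}\varphi(x)$, so its total change is $Z_f(\varphi)$.

Rounding a unit square changes it by $(k_f-nt_f)\bar\varphi$. A cut into two nonempty groups changes it by
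$$\big(k_f^{(1)}-k_fn_1/n\big)(\bar\varphi_1-\bar\varphi_2).$$
A cut with an empty side changes nothing.

Given the past, each increment has mean zero. It lies in an interval of length at most $\sup_Q|\varphi|$ for a unit square $Q$, and at most $\operatorname{osc}_Q\varphi$ for each of the three cuts of a square $Q$. Hoeffding's lemma [15] states that a centered variable $X$ in an interval of length $l$ satisfies $\mathbb Ee^X\le e^{l^2/8}$. Applying it successively proves the bound. ∎

**Lemma 4.** Let $\Lambda$ be large. Condition on $\Phi$ and the grid shifts, and let $N=|\Phi\cap\mathbb B(0,4R)|$. Suppose that $\varphi$ is continuously differentiable, vanishes outside $\mathbb B(0,3R)$, and satisfies
$$|\varphi(x)|\le be^{-|x-y|},\qquad|\nabla\varphi(x)|\le\frac{be^{-|x-y|}}{|x-y|+\rho}$$
for some $b\ge0$ and some center $y$. Then, for every $f$,
$$\mathbb E\big[e^{Z_f(\varphi)}\mid\Phi\big]\le\exp\big(Cb^2(R^2+N\Lambda^{-3})\big).$$

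*Proof.* We bound $V(\varphi)$ and apply Lemma 3. The sum of $\sup_Q\varphi^2$ over unit squares is at most $Cb^2$.

Consider the dyadic squares of one side length $h\le1$. At most $16$ of them lie at distance less than $h$ from $y$, and each has oscillation at most $2b$. Any other square $Q$, at distance $d\ge h$ from $y$, has oscillation at most $\sqrt2hbe^{-d}/(d+\rho)$. Its points satisfy $|x-y|\le\min(3d,d+2)$, so
$$(\operatorname{osc}_Q\varphi)^2\le Cb^2\int_Q\frac{e^{-2|x-y|}}{(|x-y|+\rho)^2}\,dx.$$
The integral over the whole plane is at most $C(1+\log(1/\rho))\le CR$. Thus each side length contributes at most $Cb^2R$. There are at most $CR$ side lengths $h\ge\Lambda^{-2}$, and together they contribute at most $Cb^2R^2$.

For each $h<\Lambda^{-2}$, at most $N$ squares both contain a BS and meet the support of $\varphi$. Each has squared oscillation at most $2h^2b^2/\rho^2\le2h^2b^2\Lambda$. Summing this geometric series over $h$ gives at most $Cb^2N\Lambda^{-3}$. ∎
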